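\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Scal}{\mathrm{Scal}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{\Large The Limit of the Diffusion Hierarchy, and When It Is the Density Cluster Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what single linkage on the diffusion distances of a $k$-NN graph estimates. For a smooth positive density $f$ on a closed manifold of dimension $d\ge3$, the rescaled merge heights of its large clusters converge uniformly to those of the cluster tree of the \emph{diffusion density}, the density of the data on their image under the heat kernel embedding. This limit is equivalent to the cluster tree of $f$ for every $f$ if and only if the rescaled diffusion time tends to zero and the kernel bandwidth is comparable to the $k$-NN radius. At each positive rescaled time, a unimodal density can produce arbitrarily many clusters. On unweighted graphs the short-time hierarchy is governed by scalar curvature, and a bimodal and a unimodal density can have the same diffusion geometry at all times. The proof shows that graph diffusion distances have vanishing relative error down to the spacing of the sample points, already for polylogarithmic $k$.
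\end{abstract}

\section{Introduction}

A sample from a density $f$ can be organized into a hierarchy in two familiar ways. One may estimate the \emph{density cluster tree} $T_f$, whose clusters are the connected components of the sets $\{f\ge\lambda\}$ \cite{Har81,CDKL14,EBW15}. Or one may build a $k$-nearest-neighbor graph, compute the diffusion distances of its random walk after $t$ steps \cite{CL06}, and apply single linkage. We call the result the \emph{diffusion hierarchy}.

Hashemian \cite{Has26} asked which population object the diffusion hierarchy estimates, and when it \emph{meets} $T_f$, that is, agrees with $T_f$ after a monotone change of heights. The answer proposed there is a metastability condition, and the population object is single linkage on the whole space. On a connected space, however, single linkage for a continuous distance merges all points at height zero. The information in the sample dendrogram sits at heights of order $n^{-1/d}$, the spacing between sample points. To find its limit one has to magnify these heights, and so one has to control diffusion distances at a scale far below the length of a typical graph edge.

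We do this using merge heights. Let $\eps\asymp(k/n)^{1/d}$ be the scale of the graph and let $\sigma$ be the bandwidth of its Gaussian edge weights. Two parameters survive in the limit, $s=\lim t\eps^2$ and $\kappa=\lim\eps^2/\sigma^2$. We show that the height $\hat m_t(x,y)$ at which a large cluster first joins the neighbors of $x$ to those of $y$ satisfies
\[
n^{1/d}(t\eps^2)^{(d+2)/4}\,\hat m_t(x,y)\longrightarrow\big(\lambda_c/m_F(x,y)\big)^{1/d},
\]
uniformly in $x$ and $y$. Here $\lambda_c$ is the threshold of continuum percolation, and $m_F$ is the merge-height function of an explicit function $F=F_{s,\kappa}$, the \emph{diffusion density}. No separation or mixing assumption is made on $f$.

The argument draws on several lines of work. Hartigan \cite{Har81} and Penrose \cite{Pen95} related Euclidean single linkage to percolation and proved its fractional consistency, and supercritical patches are glued over a manifold in \cite{DGM26}. Our percolation step follows these ideas. The limit operator of $k$-NN graphs was found in \cite{THJ10}, with $L^2$ spectral convergence in \cite{CGT22}, and the role of the conformal metric $f^{2/d}g$ is known from \cite{AL12,BS19}. The heat kernel embedding and its curvature expansion are due to B\'erard, Besson and Gallot \cite{BBG94}. Other links between spectral methods and density clusters use a separate density estimate, either to remove points \cite{Hof18} or to select modes \cite{MM19,MP22}.

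On the analytic side, the closest result is that of Calder, Garc\'ia Trillos and Lewicka \cite{CGL22}. For $\eps$-graphs with $\eps\gtrsim(\log n/n)^{1/(d+4)}$, they prove Lipschitz convergence of eigenvectors at distances above $\eps$. See also \cite{DWW21} for uniform convergence of heat kernels, and \cite{AV23} for large-scale regularity on homogeneous Poisson clouds. We need, and prove, a relative error estimate at distance $n^{-1/d}\ll\eps$. It holds for the full spectrum and for polylogarithmic degrees.

There are three main results. The first is the limit theorem above (Theorem~\ref{thm:limit}), which rests on the estimate just described (Theorem~\ref{thm:micro}). The second settles the meeting question: the limit meets $T_f$ for every $f$ exactly when $s=0$ and $\kappa>0$ (Theorem~\ref{thm:meeting}). So the algorithm of \cite{Has26} does estimate $T_f$, at times too short for the walk to mix in any cluster. The third concerns $\kappa=0$, which includes unweighted graphs and fixed bandwidths (Theorem~\ref{thm:geometry}). There the short-time limit is the cluster tree of minus the scalar curvature of $f^{2/d}g$, and the limiting diffusion distances at all times together do not determine whether $T_f$ branches.

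Section~\ref{sec:prelims} collects notation and known facts. Section~\ref{sec:interface} states the scaling condition and defines the diffusion density. Section~\ref{sec:population} proves the meeting theorem, Section~\ref{sec:finite} the limit theorem, and Section~\ref{sec:geometry} the geometric results. Section~\ref{sec:discussion} discusses what remains open.

\section{Preliminaries and notation}\label{sec:prelims}

Let $(M,g)$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge3$, with distance $\rho$ and volume $\mu$. A \emph{density} always means a smooth, strictly positive probability density. The points $X_1,X_2,\dots$ are i.i.d.\ with law $\mu_f=f\mu$, and $\rho_{ij}=\rho(X_i,X_j)$. The metric $g_f=f^{2/d}g$ has volume measure $\mu_f$. Constants $c,C>0$ may change from line to line and never depend on $n$.

\subsection{Cluster trees and merge heights}

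For a continuous function $F$ on $M$, the \emph{clusters} of $F$ are the connected components of the sets $\{F\ge\lambda\}$. They form the tree $T_F$, with merge heights
\[
m_F(x,y)=\sup\{\lambda:\ \text{some component of }\{F\ge\lambda\}\text{ contains }x\text{ and }y\}.
\]
In particular $m_F(x,x)=F(x)$. We call $F$ \emph{unimodal} if it has exactly one local maximum. All its superlevel sets are then connected.

\subsection{The $k$-NN graph and its diffusion distance}

Let $\hat r(x)$ be the distance from $x$ to the $k$th nearest point of $\{X_1,\dots,X_n\}\setminus\{x\}$, and let $\mathcal N(x)$ be the set of sample points within distance $\hat r(x)$ of $x$. For $\sigma\in(0,\infty]$ put
\[
W_{ij}=e^{-\rho_{ij}^2/\sigma^2}\,\one\big\{i\ne j,\ \rho_{ij}\le\max(\hat r(X_i),\hat r(X_j))\big\},\qquad
D_i=\sum_jW_{ij},\qquad P_{ij}=\frac{W_{ij}}{D_i}.
\]
The matrix $P$ is reversible with respect to $\hat\nu_i=D_i/\sum_lD_l$. The diffusion distance is
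\begin{equation}\label{eq:dhat}
\hat d_t(i,j)=\Big\|\frac{P^t(i,\cdot)-P^t(j,\cdot)}{\hat\nu}\Big\|_{\ell^2(\hat\nu)}
=\sup_{\|v\|_{\ell^2(\hat\nu)}\le1}|P^tv(i)-P^tv(j)|.
\end{equation}
This is the construction in \cite{Has26} with all eigenvectors kept. Truncation is treated in Corollary~\ref{cor:trunc}.

\subsection{Single linkage and percolation}

For a dissimilarity $\mathsf d$ on the sample, the single-linkage clusters at height $\tau$ are the components of the graph with edges $\{\mathsf d(i,j)\le\tau\}$. At the heights where macroscopic clusters merge, a positive fraction of the points are still isolated. This is the obstruction found by Hartigan \cite{Har81}. We therefore read the dendrogram through its large clusters.

\begin{definition}[Merge heights of large clusters]
A cluster is \emph{large} if it has at least $(\log n)^2$ points. For $x,y\in M$, let $\hat m[\mathsf d](x,y)$ be the least height at which one large cluster intersects both $\mathcal N(x)$ and $\mathcal N(y)$. Put $\hat m_t=\hat m[\hat d_t]$.
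\end{definition}

Let $\lambda_c\in(0,\infty)$ be the critical intensity for the graph that joins points of a homogeneous Poisson process in $\R^d$ at distance at most one. For this graph in a cube of side $S$, at a fixed intensity $\lambda$, we use two facts \cite[Section 10.1 and Proposition 10.13]{Pen03}.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item If $\lambda<\lambda_c$, the probability that some component has at least $m$ vertices is at most $CS^de^{-cm}$.
\item If $\lambda>\lambda_c$ and $\gamma\in(0,1/2)$, then for large $S$, with probability at least $1-e^{-cS}$, exactly one component has diameter greater than $\gamma S$, and its diameter is at least $S-2$.
\end{enumerate}

\subsection{The limit operator and its heat kernel}

For $u\ge0$ let $\mathsf b(u)=\int_{|z|\le1}e^{-u|z|^2}dz$. Let $Z_u\in\R^d$ have density $\mathsf b(u)^{-1}e^{-u|z|^2}\one_{|z|\le1}$, and let $\mathsf a(u)=\mathbb E|Z_u|^2/(2d)$. Both $\mathsf b$ and $\mathsf a$ are strictly decreasing, the latter because $\mathsf a'(u)=-\mathrm{Var}(|Z_u|^2)/(2d)$. For $\kappa\ge0$ define
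\[
a=\mathsf a(\kappa f^{-2/d}),\qquad b=\mathsf b(\kappa f^{-2/d}),\qquad \bar b=\int b\,d\mu_f,\qquad \nu=\frac{b}{\bar b}\,\mu_f,
\]
and
\begin{equation}\label{eq:L}
L=\frac1b\dv_{g_f}(ab\,\nabla_{g_f})=\frac1{fb}\dv_g\big(f^{1-2/d}ab\,\nabla_g\big).
\end{equation}
Let $p_\tau(x,y)$ be the symmetric kernel of $e^{\tau L}$ with respect to $\nu$. The operator $L$ is a weighted Laplacian of the metric $\bar g=g_f/a$, whose distance we denote by $\bar\rho$. The following classical facts hold uniformly for bounded $\kappa$ \cite[Chapter 9]{Fri64}, \cite[Chapter 2]{BGV92}. For all $\tau>0$ and fixed $i,j,l\ge0$,
\begin{equation}\label{eq:gauss}
|\nabla_x^i\nabla_y^j\partial_\tau^lp_\tau(x,y)|\le C\tau^{-(i+j)/2-l}\,\mathcal G_\tau(x,y),\qquad
\mathcal G_\tau(x,y)=\min(\tau,1)^{-d/2}e^{-c\rho(x,y)^2/\tau}.
\end{equation}
(For $\tau\ge1$ the derivatives decay exponentially, by the spectral gap.) For $\tau\le1$, near the diagonal,
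\begin{equation}\label{eq:param}
p_\tau(x,y)=(4\pi\tau)^{-d/2}e^{-\bar\rho(x,y)^2/4\tau}\big(c_0(x,y)+\tau c_\tau(x,y)\big)+O(\tau^2),\qquad
c_0(x,x)=\frac{\bar b}{ba^{d/2}},
\end{equation}
where $c_0$ is smooth, $c_\tau$ is bounded in $C^2$, and the remainder is measured in $C^2$.

\section{Scaling interface}\label{sec:interface}

Let $\omega_d$ be the volume of the unit ball. For sequences $k,t,\sigma$ depending on $n$, put
\[
\eps=\Big(\frac{k}{n\omega_d}\Big)^{1/d},\qquad \delta=n^{-1/d},\qquad s_n=(t-1)\eps^2,\qquad\kappa_n=\frac{\eps^2}{\sigma^2}.
\]

\begin{definition}[Scaling Condition]
The parameters satisfy $\mathrm{SC}(s,\kappa)$, where $s,\kappa\in[0,\infty)$, if
\[
(\log n)^{12d}\le k\le n(\log n)^{-12d},\qquad t\ge(\log n)^5,\qquad s_n\to s,\qquad\kappa_n\to\kappa.
\]
\end{definition}

The condition restricts only the tuning parameters. The density enters through the following object.

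\begin{definition}[Diffusion density]
For $s>0$ let $\Phi_{s,\kappa}(x)=s^{(d+2)/4}p_s(x,\cdot)\in L^2(\nu)$, and let $G_{s,\kappa}$ be the pullback of the inner product of $L^2(\nu)$ under $\Phi_{s,\kappa}$. For $s=0$ let
\[
G_{0,\kappa}=\frac{\bar b}{4(8\pi)^{d/2}\,b\,a^{1+d/2}}\;g_f.
\]
The diffusion density is $F_{s,\kappa}=d\mu_f/d\vol_{G_{s,\kappa}}$.
\end{definition}

\begin{lemma}[Geometry of the embedding]\label{lem:embed}
The $G_{s,\kappa}$ are smooth Riemannian metrics, and $(s,\kappa)\mapsto G_{s,\kappa}$ is continuous on $[0,\infty)^2$ in the uniform norm. Uniformly for bounded $s>0$ and bounded $\kappa$, the map $\Phi=\Phi_{s,\kappa}$ satisfies
\begin{align}
c\min(\rho(x,y),\sqrt s)\le\|\Phi(x)-\Phi(y)\|&\le C\min(\rho(x,y),\sqrt s),\label{eq:bilip}\\
\|\Phi(x)-\Phi(\exp_x\xi)\|&=|\xi|_{G_{s,\kappa}}+O(|\xi|^2/\sqrt s).\label{eq:taylor}
\end{align}
\end{lemma}

\begin{proof}
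The eigenfunctions of $L$ span a dense subspace of $C^1(M)$, so $\Phi$ is an injective immersion. For $s>0$ the heat kernel depends smoothly on $(s,\kappa)$. We have $G_{s,\kappa}=s^{(d+2)/2}\nabla_x\nabla_yp_{2s}|_{y=x}$, and by \eqref{eq:param} this is $G_{0,\kappa}+O(s)$. This proves the first claim.

By \eqref{eq:gauss}, $\|\nabla^i\Phi\|\le Cs^{(1-i)/2}$ for $i=0,1,2$. This gives \eqref{eq:taylor} and the upper bound in \eqref{eq:bilip}. The lower bound for $\rho\le c_1\sqrt s$, with $c_1$ small, follows from \eqref{eq:taylor}. For $\rho\ge c_1\sqrt s$ use
\[
\|\Phi(x)-\Phi(y)\|^2=s^{(d+2)/2}\big(p_{2s}(x,x)+p_{2s}(y,y)-2p_{2s}(x,y)\big).
\]
For small $s$ this is at least $cs$, by \eqref{eq:gauss} and \eqref{eq:param}. For $s$ bounded below, use injectivity and compactness.
\end{proof}

Theorem~\ref{thm:limit} will show that $T_{F_{s,\kappa}}$ is the limit of the diffusion hierarchy. We therefore apply the notion of meeting from \cite{Has26} to this tree.

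\begin{definition}[Meeting]
The hierarchies \emph{meet} at $(s,\kappa)$ if $m_{F_{s,\kappa}}=\Gamma\circ m_f$ for a strictly increasing function $\Gamma$. Equivalently, $F_{s,\kappa}=\Gamma\circ f$.
\end{definition}

\section{Population meeting}\label{sec:population}

At $s=0$ the diffusion density is a function of $f$. At $s>0$ it depends on $f$ nonlocally, and we show that this creates clusters.

\subsection{A dip in the density creates a cluster}

Make a small dip in $f$ on a slope. This adds no mode. Near the dip, the embedding is approximately harmonic for the conductivity in \eqref{eq:L}. The classical harmonic coordinates around a spherical inclusion compress volume just outside it, and compression raises the diffusion density.

\begin{lemma}[Spurious clusters]\label{lem:dip}
Fix $s>0$, $\kappa\ge0$, a density $f$, and distinct noncritical points $x_1,\dots,x_q$ of $f$. For all small $\ell>0$ there is a density $f^\ell$, with the same local maximum points as $f$, whose diffusion density has a cluster inside each ball $B(x_m,2\ell)$. The corresponding heat kernels $p^\ell_{2s}$ converge uniformly to $p_{2s}$ as $\ell\to0$.
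\end{lemma}

\begin{proof}
\emph{Step 1. The density.} Fix a smooth, radially nonincreasing function $\varphi_0$ on $\R^d$, equal to $1$ near $0$ and to $0$ for $|z|\ge1$. Put $\varphi=1-\alpha\varphi_0$, where $\alpha>0$ will be small and independent of $\ell$. In normal coordinates at each $x_m$, multiply $f$ by $\varphi(x/\ell)$. Then normalize, which changes the function by a factor $1+O(\ell^d)$. This defines $f^\ell$. Objects built from $f^\ell$ carry the superscript $\ell$.

The point $x_m$ is not critical for $f^\ell$. A local maximum of $f^\ell$ with $0<|x|\le\ell$ would be a local maximum of $f$ on the sphere of radius $|x|$. For small $\ell$ such a point lies nearly in the direction of $\nabla f(x_m)$. There $f$, and hence $f^\ell$, has positive radial derivative. So no local maximum is created.

\emph{Step 2. Harmonic coordinates.} The conductivity in \eqref{eq:L} is $\mathsf c(f)$, where $\mathsf c(\lambda)=\lambda^{1-2/d}(\mathsf{ab})(\kappa\lambda^{-2/d})$ is strictly increasing. Fix $m$ and put $\gamma(z)=\mathsf c(f(x_m)\varphi(z))$. A map $\chi(z)=y(r)z$, with $r=|z|$, solves $\dv(\gamma\nabla\chi)=0$ when
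\[
(r^{d+1}\gamma y')'=-r^d\gamma'y.
\]
Take the solution that is constant near $0$, normalized so that $y(\infty)=1$. It satisfies $y=1+O(\alpha)$ and $D\chi=I+O(\alpha)$. Since $\gamma'\ge0$ is supported in $[0,1]$ and is not identically zero, $y=1+\beta r^{-d}$ for $r\ge1$, with $0<\beta=O(\alpha)$. Thus
\begin{equation}\label{eq:det}
\det D\chi=(1+v)^{d-1}\big(1-(d-1)v\big),\qquad v=\beta r^{-d},\quad r\ge1.
\end{equation}
The derivative in $v$ is $-d(d-1)v(1+v)^{d-2}<0$. So \eqref{eq:det} is strictly increasing in $r$.

Define $\Psi^\ell(x)=x+\xi(x)(\ell\chi(x/\ell)-x)$ near each $x_m$, where $\xi$ is a fixed cutoff equal to $1$ near $x_m$, and let $\Psi^\ell$ be the identity elsewhere. For small $\alpha$ and $\ell$ this is a diffeomorphism. It tends uniformly to the identity, and it satisfies $D\Psi^\ell=I+O(\alpha)$ and $|D^2\Psi^\ell|\le C/(\ell+|x|)$.

\emph{Step 3. Uniform regularity.} In the chart, the divergence-form coefficients of $L^\ell$ are $\gamma(x/\ell)I+e(x)$, with $|e|\le C(\ell+|x|)$ and $|\nabla e|\le C$. By Step 2, $L^\ell$ applied to the components of $\Psi^\ell$ is bounded uniformly in $\ell$. Consequently the transported operator $\tilde L^\ell u=(L^\ell(u\circ\Psi^\ell))\circ(\Psi^\ell)^{-1}$, written in nondivergence form, has bounded first-order coefficients. Its second-order coefficients are within $C\alpha$ of those of $L$. Fix $\alpha$ so small that this difference can be absorbed in the Calder\'on--Zygmund estimate for $L$. Then, uniformly in $\ell$,
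\[
\|u\|_{C^{1,1/2}}\le C\|u\|_{W^{2,2d}}\le C\big(\|\tilde L^\ell u\|_\infty+\|u\|_\infty\big).
\]
Nash's bound $\|e^{sL^\ell/2}\|_{2\to\infty}\le C$ uses only upper and lower bounds on the coefficients. Hence $e^{sL^\ell}$ and $L^\ell e^{sL^\ell}$ are uniformly bounded from $L^2$ to $L^\infty$. Apply the last display to $(e^{sL^\ell}v)\circ(\Psi^\ell)^{-1}$ and take the supremum over unit vectors $v\in L^2$. This shows that $\Phi^\ell_{s,\kappa}\circ(\Psi^\ell)^{-1}$ is bounded in $C^{1,1/2}$. Therefore the kernels
\[
K^\ell(x,x')=p^\ell_{2s}\big((\Psi^\ell)^{-1}x,(\Psi^\ell)^{-1}x'\big)
\]
and their derivatives $\nabla_x\nabla_{x'}K^\ell$ are bounded and equicontinuous.

\emph{Step 4. The limit.} The divergence-form coefficients and the reference density of $L^\ell$ converge boundedly and almost everywhere to those of $L$. By the weak formulation and Rellich's theorem, the resolvents converge strongly in $L^2$, and hence so do the semigroups. It follows that $K^\ell\to p_{2s}$ as distributions. By equicontinuity, $K^\ell$, $p_{2s}^\ell$ and $\nabla_x\nabla_{x'}K^\ell$ converge uniformly. Thus $G^\ell_{s,\kappa}=(\Psi^\ell)^*(G_{s,\kappa}+o(1))$, and in the chart at $x_m$,
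\[
F^\ell_{s,\kappa}(\ell z)\longrightarrow F_{s,\kappa}(x_m)/\det D\chi(z)\qquad\text{uniformly for }1\le|z|\le2.
\]
By \eqref{eq:det}, for small $\ell$ the values of $F^\ell_{s,\kappa}$ on $|x|=\ell$ exceed all its values on $|x|=2\ell$. A level between the two gives a cluster inside $B(x_m,2\ell)$.
\end{proof}

The lemma applies however deep the valleys of $f$ are, and the perturbation changes the heat kernel at time $2s$ by an arbitrarily small amount. So fast mixing and slow leakage at that time scale do not protect the tree.

\subsection{Meeting theorem}

\begin{theorem}[Population meeting]\label{thm:meeting}
The hierarchies meet at $(s,\kappa)$ for every density on $M$ if and only if $s=0$ and $\kappa>0$. More precisely:
\begin{enumerate}[label=(\roman*)]
\item If $\kappa>0$, then $F_{0,\kappa}=\Gamma_\kappa\circ f$ for the strictly increasing function
\[
\Gamma_\kappa(\lambda)=\Big(4(8\pi)^{d/2}\,\bar b^{-1}\,\mathsf b(\kappa\lambda^{-2/d})\,\mathsf a(\kappa\lambda^{-2/d})^{1+d/2}\Big)^{d/2}.
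\]
\item $F_{0,0}$ is a constant that does not depend on $f$.
\item For all $s>0$, $\kappa\ge0$ and $q\ge2$, there is a unimodal density for which $F_{s,\kappa}$ has $q$ pairwise disjoint clusters.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (i) and (ii) follow from the formula for $G_{0,\kappa}$, the identity $\vol_{g_f}=\mu_f$, and the monotonicity of $\mathsf a$ and $\mathsf b$. Every closed connected manifold carries a Morse function with only one local maximum. Add a constant to make it positive, normalize it, and apply Lemma~\ref{lem:dip}. This gives (iii).
\end{proof}

\section{Finite-sample theory}\label{sec:finite}

We now show that $T_{F_{s,\kappa}}$ is what the algorithm estimates. We first compare the walk with the heat semigroup at distances above $\eps$. One further step of the walk carries the comparison down to the spacing $\delta$, and percolation turns distances into merge heights.

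Throughout this section $\mathrm{SC}(s,\kappa)$ holds. In Sections~\ref{sec:walk}--\ref{sec:micro}, the objects $a,b,\nu,L,p_\tau$ are built with $\kappa_n$. Put
\[
\zeta=\sqrt{\frac{\log n}{k}},\qquad\theta=(\log n)^{-6},\qquad J=2\lceil(\log n)^2\rceil,\qquad h=\sqrt J\,\eps,\qquad N=\frac{s_n}{h^2}=\frac{t-1}J.
\]
For large $n$,
\begin{equation}\label{eq:scales}
\zeta\le\theta,\qquad J\eps\le\theta,\qquad N/J\to\infty,\qquad\log N\le C\log n,\qquad\eps\zeta=o(\delta).
\end{equation}
The last relation uses $d\ge3$. The lemmas in Sections~\ref{sec:walk} and~\ref{sec:res} hold almost surely for all large $n$, by the Borel--Cantelli lemma. Their $o(1)$ terms are uniform over points and functions.

\subsection{One step and many steps of the walk}\label{sec:walk}

Define $r(x)$ by $\mu_f(B(x,r(x)))=k/n$. By the implicit function theorem, $r/\eps=f^{-1/d}+O(\eps)$ in $C^1(M)$. Apply Bernstein's inequality to a polynomial net of balls and use monotonicity. This shows that every ball $B$ of radius $O(\eps)$ contains $n\mu_f(B)+O(k\zeta)$ sample points. Hence
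\begin{equation}\label{eq:radius}
\sup_{x\in M}|\hat r(x)-r(x)|\le C\eps\zeta.
\end{equation}

\begin{lemma}[One step]\label{lem:one}
For all $i,j$ we have $D_i=n\eps^d(b(X_i)+O(\theta))$ and
\begin{equation}\label{eq:tv}
\sum_l|P_{il}-P_{jl}|\le C(\rho_{ij}/\eps+\zeta).
\end{equation}
For $U\in C^2(M)$ put $\beta_i(U)=\sum_lP_{il}(U(X_l)-U(X_i))$. Then
\begin{equation}\label{eq:drift}
|\beta_i(U)-\beta_j(U)|\le C\eps\big(\|\nabla U\|_\infty+\|\nabla^2U\|_\infty\big)(\rho_{ij}+\delta)+C\eps\zeta\|\nabla U\|_\infty.
\end{equation}
\end{lemma}

\begin{proof}
Let $W(x,y)=e^{-\rho(x,y)^2/\sigma^2}\one\{\rho(x,y)\le\max(r(x),r(y))\}$. Suppose that $\rho_{ij}\le\eps$, allowing $i=j$, and consider the shell
\[
\big\{y:\ |\rho(X_i,y)-\max(r(X_i),r(y))|\le C(\rho_{ij}+\eps\zeta)\big\}.
\]
The function inside the absolute value increases at rate at least $1/2$ along short geodesics from $X_i$. So the shell has mass $O(\eps^d(\rho_{ij}/\eps+\zeta))$. By Chernoff's bound, conditionally on $X_i$ and $X_j$, it contains $O(k(\rho_{ij}/\eps+\zeta))$ sample points. For $X_l$ outside the shell and $l\ne i,j$, \eqref{eq:radius} gives $W_{il}=W(X_i,X_l)$ and $|W_{il}-W_{jl}|\le C\rho_{ij}/\eps$. Every vertex has $O(k)$ neighbors, so
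\begin{equation}\label{eq:W}
\sum_l|W_{il}-W(X_i,X_l)|\le Ck\zeta,\qquad\sum_l|W_{il}-W_{jl}|\le Ck(\rho_{ij}/\eps+\zeta).
\end{equation}

Use polar coordinates $y=\exp_x(\eps\tau\omega)$ in a local orthonormal frame. The support of $W(x,\cdot)$ is $\{\tau\le\varrho(x,\omega)\}$, where $\varrho$ is the larger of $r(x)/\eps$ and the solution of $\tau=r(\exp_x(\eps\tau\omega))/\eps$. Thus $\varrho=f(x)^{-1/d}+O(\eps)$, and $\varrho$ is uniformly Lipschitz in $x$. It follows that $\int W(x,\cdot)\,d\mu_f=\eps^d(b(x)+O(\eps))$. Bernstein's inequality and \eqref{eq:W} now give the degree estimate and \eqref{eq:tv}, which is trivial when $\rho_{ij}>\eps$.

For a fixed smooth function $\phi$, the same two tools give $\beta_i(\phi)=\beta(X_i)+O(\eps\zeta)$, where
\[
\beta(x)=\frac{\int W(x,y)(\phi(y)-\phi(x))\,d\mu_f(y)}{\int W(x,y)\,d\mu_f(y)}.
\]
In polar coordinates, $\phi(y)-\phi(x)=\eps\tau\,d\phi_x(\omega)+O(\eps^2)$, and the $x$-derivative of this difference is $O(\eps)$. The leading term is odd in $\omega$. By the properties of $\varrho$, we get $\beta=O(\eps^2)$ and $\mathrm{Lip}(\beta)=O(\eps)$.

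Apply this to smooth extensions $\phi_m$ of the coordinate functions of a fixed finite atlas. For general $U$, put $K=\|\nabla U\|_\infty+\|\nabla^2U\|_\infty$. On $B(X_i,C\eps)$ write $U=\text{const}+\sum_mc_m\phi_m+U_1$, where $|c_m|\le C\|\nabla U\|_\infty$, $|U_1|\le C\eps^2K$ and $|\nabla U_1|\le C\eps K$. Then $|\beta_i(U)|\le C\eps^2K+C\eps\zeta\|\nabla U\|_\infty$ for every $i$, which proves \eqref{eq:drift} when $\rho_{ij}>\eps$. When $\rho_{ij}\le\eps$, the linear part contributes at most $C\eps(\rho_{ij}+\zeta)\|\nabla U\|_\infty$. By \eqref{eq:tv}, $U_1$ contributes at most $C\eps K(\rho_{ij}+\eps\zeta)$.
\end{proof}

To compare operators, we move the walk onto $M$ by giving each sample point a cell, as in \cite{GGHS20}. Take the Voronoi regions of a maximal $\theta\eps$-separated set. Since $k\theta^{d+2}\ge(\log n)^6$, each region contains $1+O(\theta)$ times its expected number of points. Divide each region into pieces of equal $\mu_f$-mass, one for each of its points. This gives a Borel partition into cells $V_i\ni X_i$ of diameter at most $2\theta\eps$, with $n\mu_f(V_i)=1+O(\theta)$. By the degree estimate,
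\[
\nu_n:=\sum_i\hat\nu_i\,\mu_f(\,\cdot\mid V_i)=w\nu,\qquad w=1+O(\theta).
\]
In particular $L^2(\nu_n)$ and $L^2(\nu)$ have the same norm $\|\cdot\|_2$, up to a factor $1+O(\theta)$.

Identify vectors with functions that are constant on cells. Extend $P$ by $Pu(x)=\sum_jP_{ij}\int u\,d\mu_f(\cdot\mid V_j)$ for $x\in V_i$. This is a self-adjoint Markov operator on $L^2(\nu_n)$, and it vanishes on the orthogonal complement of the cellwise constant functions. Let $Q=P^J$. Since $J$ is even, $0\le Q\le I$. Let $q$ be the kernel of $Q$ with respect to $\nu_n$, and define the symmetric kernel
\[
E(x,y)=w(x)q(x,y)w(y)-p_{h^2}(x,y).
\]

\begin{lemma}[Many steps]\label{lem:many}
$\displaystyle\sup_x\int|E(x,y)|\,(1+\rho(x,y)/h)^2\,d\nu(y)\le CJ^{-3/4}$.
\end{lemma}

\begin{proof}
Fix $x$, use $g_f$-normal coordinates at $x$, and put $u=\kappa_nf(x)^{-2/d}$. We compare measures in total variation with the weight $(1+\rho(x,\cdot)/h)^2$.

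For $J$ steps the chain stays within $O(J\eps)=O(\theta)$ of $x$. In this ball, $f$, the metric and the volume element are constant up to factors $1+O(\theta)$. The transition density from $y\in V_i$ to $y'\in V_j$, with respect to $\mu_f$, is $W_{ij}/(D_i\mu_f(V_j))$. Put $z=(y'-y)/\eps$. By \eqref{eq:radius} and Lemma~\ref{lem:one}, this density equals
\[
(1+O(\theta))\,\eps^{-d}\,\mathsf b(u)^{-1}e^{-u|z|^2}\one_{|z|\le1},
\]
except when $|z|$ is within $C\theta$ of $0$ or $1$, where it is $O(\eps^{-d})$. So each step can be coupled to an independent increment $\eps Z_u$, with failure probability $O(\theta)$. Let $S_J$ be a sum of $J$ independent copies of $Z_u$. The weight is $O(J)$ on the range of both walks. Hence $Q(x,\cdot)$ is within weighted distance $O(J^2\theta)=O(1/J)$ of the law of $\eps S_J$.

The characteristic function of $Z_u$ equals $\exp(-\mathsf a(u)|\xi|^2+O(|\xi|^4))$ near $0$, by symmetry. It is square integrable, and its modulus is bounded away from $1$ outside each neighborhood of $0$. These bounds are uniform for bounded $u$. By Fourier inversion, the density of $S_J/\sqrt J$ is uniformly within $O(1/J)$ of the centered Gaussian density with covariance $2\mathsf a(u)I$. Integrate over $|z|\le\log J$ and use Hoeffding's inequality outside. The weighted distance is $O((\log J)^{d+2}/J)=O(J^{-3/4})$.

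Finally, by \eqref{eq:gauss} and \eqref{eq:param}, this Gaussian scaled by $h$ is within weighted distance $O(h)=O(\theta)$ of $p_{h^2}(x,\cdot)\nu$. The factor $w(x)$ contributes another $O(\theta)$.
\end{proof}

\subsection{Resolvent and semigroup}\label{sec:res}

For polylogarithmic $k$ the random drift of the walk is too large for pointwise consistency of the graph Laplacian. We use the symmetry of $E$ instead, which lets us move one difference onto the heat kernel. Define
\[
A_n=N(I-Q),\qquad A=-s_nL,\qquad R_n=(I+A_n)^{-1},\qquad R=(I+A)^{-1},
\]
and, for bounded Borel functions,
\[
\|u\|_*=\|u\|_\infty+\sqrt{s_n}\,\sup_{x,y}\frac{|u(x)-u(y)|}{\rho(x,y)+\eps}.
\]
Since $\sqrt{s_n}/\eps=\sqrt{NJ}$, we always have $\|u\|_*\le3\sqrt{NJ}\,\|u\|_\infty$.

\begin{lemma}[Resolvent]\label{lem:res}
For bounded $v$, $\|R_nv-Rv\|_*=o(1)\|v\|_\infty$ and $\|R_nv\|_*\le C\|v\|_\infty$.
\end{lemma}

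\begin{proof}
Let $\|v\|_\infty\le1$, $u=R_nv$ and $K=\|u\|_*$. The operator $R_n$ is a convex combination of powers of $Q$, so $\|u\|_\infty\le1$ and $K<\infty$. Moreover
\begin{equation}\label{eq:osc}
|u(x)-u(y)|\le KN^{-1/2}(1+\rho(x,y)/h).
\end{equation}
Put $H=e^{h^2L}$ and $\mathcal Eu(x)=\int E(x,y)(u(x)-u(y))\,d\nu(y)$. Then $w(u-Qu)=u-Hu+\mathcal Eu$. Since $N(u-Qu)=v-u$, we obtain
\[
(1+N)u-NHu=v'-N\mathcal Eu,\qquad v'=v+(w-1)(v-u)=v+O(\theta).
\]
With $\vartheta=N/(N+1)$, this gives
\begin{equation}\label{eq:series}
u=\tilde Rv'-\sum_{j\ge0}\vartheta^{j+1}H^j\mathcal Eu,\qquad\tilde R=\frac1N\sum_{j\ge0}\vartheta^{j+1}e^{-(j/N)A}.
\end{equation}

\emph{The main term.} We compare $\tilde R$ with $R=\int_0^\infty e^{-\tau}e^{-\tau A}d\tau$, as operators from $\|\cdot\|_\infty$ to $\|\cdot\|_*$. The term $j=0$ has norm at most $3\sqrt{J/N}=o(1)$. By \eqref{eq:gauss}, $e^{-\tau A}$ and $\tau\partial_\tau e^{-\tau A}$ have norm at most $C(1+\tau^{-1/2})$. The terms $j\ge1$ sum to $\int_{1/N}^\infty\vartheta^{\lfloor N\tau\rfloor+1}e^{-(\lfloor N\tau\rfloor/N)A}d\tau$, and the scalar weight is at most $e^{-\tau/2}$ and tends to $e^{-\tau}$. Dominated convergence gives $\|\tilde R-R\|=o(1)$, and also $\|R\|\le C$. Hence $\|\tilde Rv'-Rv\|_*=o(1)$.

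\emph{The error term.} By Lemma~\ref{lem:many} and \eqref{eq:osc}, $\|\mathcal Eu\|_\infty\le CJ^{-3/4}N^{-1/2}K$. Thus $\|\mathcal Eu\|_*\le CJ^{-1/4}K$. For $j\ge1$ and $\tau=jh^2$, the symmetry of $E$ gives
\[
H^j\mathcal Eu(x)=\frac12\iint E(y,z)\big(p_\tau(x,y)-p_\tau(x,z)\big)\big(u(y)-u(z)\big)\,d\nu(y)\,d\nu(z).
\]
For $i=0,1$, after decreasing the constant $c$ in $\mathcal G_\tau$,
\[
|\nabla_x^i(p_\tau(x,y)-p_\tau(x,z))|\le C\tau^{-(i+1)/2}\rho(y,z)\big(\mathcal G_\tau(x,y)+\mathcal G_\tau(x,z)\big).
\]
This follows from \eqref{eq:gauss} directly if $\rho(y,z)\ge\sqrt\tau$, and by integration along a geodesic otherwise. Since $\int\mathcal G_\tau(x,\cdot)\,d\nu\le C$, Lemma~\ref{lem:many} and \eqref{eq:osc} give
\[
\|\nabla^iH^j\mathcal Eu\|_\infty\le C\tau^{-(i+1)/2}hN^{-1/2}J^{-3/4}K,
\qquad\text{so}\qquad
\|H^j\mathcal Eu\|_*\le CJ^{-3/4}K\Big(\frac1{\sqrt{jN}}+\frac1j\Big).
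\]
Summing against $\vartheta^{j+1}$ gives at most $CJ^{-3/4}K\log N\le CJ^{-1/4}K$.

By \eqref{eq:series}, $\|u-Rv\|_*\le o(1)+CJ^{-1/4}K$. Since $K\le C+\|u-Rv\|_*$, both claims follow.
\end{proof}

\begin{lemma}[Semigroup]\label{lem:semi}
For $v\in L^2$, $\big\||P|^{t-1}v-e^{s_nL}v\big\|_*=o(s_n^{-d/4})\,\|v\|_2$, where $|P|=(P^2)^{1/2}$.
\end{lemma}

\begin{proof}
Let $\|v\|_2\le1$. Put $\chi_n(x)=(1+x)(1-x/N)_+^N$ and $\chi(x)=(1+x)e^{-x}$. Then $\chi_n\to\chi$ uniformly on $[0,\infty)$, and $0\le\chi_n\le Ce^{-x/2}$. Also
\[
|P|^{t-1}=Q^N=R_n\chi_n(A_n),\qquad e^{s_nL}=R\chi(A).
\]
Averaging a function over a ball of radius $\gamma\sqrt{s_n}$ shows that
\begin{equation}\label{eq:interp}
\|u\|_\infty\le C\gamma^{-d/2}s_n^{-d/4}\|u\|_2+2\gamma\|u\|_*,\qquad(t-1)^{-1/2}\le\gamma\le1.
\end{equation}

\emph{Step 1. An a priori bound.} For $1\le\Lambda\le J$, consider the spectral subspace of $A_n$ for $[0,\Lambda]$. Since $\Lambda<N$, it consists of cellwise constant functions. Let $M_\Lambda$ be the maximum of $\|u\|_\infty$ over its unit vectors. For such a vector, $u=R_n(I+A_n)u$, so Lemma~\ref{lem:res} gives $\|u\|_*\le C\Lambda M_\Lambda$. Apply \eqref{eq:interp} with $\gamma=c/\Lambda$, which is allowed because $t\ge(\log n)^5$. For small $c$ the last term is absorbed. We get $M_\Lambda\le C\Lambda^{d/2}s_n^{-d/4}$, and hence $\|u\|_*\le C\Lambda^{1+d/2}s_n^{-d/4}$.

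Every cellwise constant $u$ satisfies $\|u\|_*\le C\sqrt{NJn}\,\|u\|_2\le Cn\|u\|_2$. The function $\chi_n(A_n)v$ is cellwise constant, because $\chi_n(N)=0$. Split its spectrum into unit intervals up to $J$ and a remainder. This gives
\[
\|\chi_n(A_n)v\|_*\le Cs_n^{-d/4}\sum_{\Lambda\ge1}\Lambda^{1+d/2}e^{-\Lambda/2}+Cne^{-J/2}\le Cs_n^{-d/4}.
\]
The same bound holds for $\chi(A)v$, by \eqref{eq:gauss}.

\emph{Step 2. Convergence in $L^2$.} The adjoint of $R_n$ in $L^2(\nu)$ is $wR_nw^{-1}$, which is within $O(\theta)$ of $R_n$ as an operator on $L^\infty$. So $R_n-R$ and its adjoint both have norm $o(1)$ on $L^\infty$. By duality and interpolation, $\|R_n-R\|_{2\to2}=o(1)$. Approximating $\chi$ uniformly by polynomials in $(1+x)^{-1}$, we obtain $\|\chi_n(A_n)-\chi(A)\|_{2\to2}=o(1)$.

\emph{Step 3. Conclusion.} The function $z=\chi_n(A_n)v-\chi(A)v$ has $\|z\|_2=o(1)$ and $\|z\|_*\le Cs_n^{-d/4}$. Letting $\gamma\to0$ slowly in \eqref{eq:interp} gives $\|z\|_\infty=o(s_n^{-d/4})$. Now apply Lemma~\ref{lem:res} to
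\[
|P|^{t-1}v-e^{s_nL}v=R_nz+(R_n-R)\chi(A)v.\qedhere
\]
\end{proof}

\subsection{Diffusion distance at the sample spacing}\label{sec:micro}

Lemma~\ref{lem:semi} does not resolve distances below $\eps$. It uses only $t-1$ steps, and we now spend the last one.

\begin{theorem}[Relative approximation of diffusion distance]\label{thm:micro}
Assume $\mathrm{SC}(s,\kappa)$ and let $\Phi_n=\Phi_{s_n,\kappa_n}$. Almost surely,
\[
\max_{i,j\le n}\frac{\big|s_n^{(d+2)/4}\,\hat d_t(i,j)-\|\Phi_n(X_i)-\Phi_n(X_j)\|\big|}{\min(\rho_{ij}+n^{-1/d},\sqrt{s_n})}\longrightarrow0.
\]
\end{theorem}

\begin{proof}
The operators $P^t$ and $P|P|^{t-1}$ differ by an orthogonal factor that commutes with $P$. So we may use $P|P|^{t-1}$ in the supremum in \eqref{eq:dhat}, and let $v$ range over the unit ball of $L^2(\nu_n)$. For such $v$ put
\[
u=s_n^{(d+2)/4}|P|^{t-1}v,\qquad U=s_n^{(d+2)/4}e^{s_nL}v,\qquad e=u-U.
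\]
By \eqref{eq:gauss} and Lemma~\ref{lem:semi},
\[
\|\nabla U\|_\infty\le C,\quad\|\nabla^2U\|_\infty\le Cs_n^{-1/2},\quad\|e\|_\infty=o(\sqrt{s_n}),\quad|e(x)-e(y)|\le o(1)(\rho(x,y)+\eps).
\]
Since $u$ is cellwise constant,
\[
Pu(X_i)-Pu(X_j)-\big(U(X_i)-U(X_j)\big)=\beta_i(U)-\beta_j(U)+\sum_l(P_{il}-P_{jl})\big(e(X_l)-e(X_i)\big).
\]
By \eqref{eq:drift}, $|\beta_i(U)-\beta_j(U)|=o(\rho_{ij}+\delta)$, because $\eps/\sqrt{s_n}\to0$ and $\eps\zeta=o(\delta)$. By \eqref{eq:tv}, the sum is at most
\[
C\min(1,\rho_{ij}/\eps+\zeta)\cdot o(1)(\rho_{ij}+\eps)=o(\rho_{ij}+\delta).
\]
The whole right-hand side is also at most $C\eps+C\|e\|_\infty=o(\sqrt{s_n})$. Finally, the supremum of $|U(X_i)-U(X_j)|$ over $v$ is $(1+O(\theta))\|\Phi_n(X_i)-\Phi_n(X_j)\|$. The upper bound in \eqref{eq:bilip} absorbs the factor $1+O(\theta)$.
\end{proof}

\subsection{Single linkage for a Riemannian metric}

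The next lemma is a uniform version, on a manifold, of the percolation picture in \cite{Har81,Pen95}.

\begin{lemma}[Percolation]\label{lem:perc}
Let $G$ be a smooth metric on $M$ and let $F=d\mu_f/d\vol_G$. Almost surely, $n^{1/d}\,\hat m[\dist_G]\to(\lambda_c/m_F)^{1/d}$ uniformly on $M\times M$.
\end{lemma}

\begin{proof}
The function $m_F$ takes values in a compact subset of $(0,\infty)$. By using a finite grid of levels, it suffices to prove two claims for fixed $\lambda,\tau>0$, almost surely for large $n$:
\begin{enumerate}[label=(\alph*)]
\item if $\lambda\tau^d>\lambda_c$, then $\hat m[\dist_G]\le\tau\delta$ wherever $m_F\ge\lambda$;
\item if $\lambda\tau^d<\lambda_c$, then $\hat m[\dist_G]>\tau\delta$ wherever $m_F\le\lambda$.
\end{enumerate}
Outside events of summable probability, the sample contains a Poisson process $\Pi^-$ and is contained in a Poisson process $\Pi^+$, of intensities $(n\mp n^{2/3})\mu_f$. Put $\ell=\delta(\log n)^3=o(\eps)$. Distances and normal coordinates below refer to $G$.

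(a) Choose $\lambda_2<\lambda_1<\lambda$ and $\tau_2<\tau_1<\tau$ with $\lambda_2\tau_2^d>\lambda_c$. Put $\ell_1=\ell$ and $\ell_2=\ell/(10d)$. Give the points of $\Pi^-$ independent uniform marks in $[0,1]$. Take an $(\ell/100)$-net of $\{F\ge\lambda\}$ with $O(n)$ points. In normal coordinates at a net point $z$, the process $\Pi^-$ has intensity $nF_z$, where $F_z=(1+o(1))F(z)$ within distance $O(\ell)$ of $z$.

For $i=1,2$, define a graph $\mathcal H_z^i$ as follows. Its vertices are the points in the coordinate cube of side $\ell_i$ centered at $z$ whose marks are at most $\lambda_i/F_z$. Its edges join pairs at coordinate distance at most $\tau_i\delta$. After rescaling, this is a homogeneous Poisson graph of intensity $\lambda_i\tau_i^d>\lambda_c$ in a cube of side $\asymp(\log n)^3$. By (P2) and a union bound, each $\mathcal H^2_z$ has a component $K_z$ of diameter at least $\ell_2/2$, and each $\mathcal H_z^1$ has only one component of diameter greater than $\ell_2/4$.

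Let $\dist_G(z,z')\le\ell/10$. For large $n$, both $\mathcal H^2_z$ and $\mathcal H^2_{z'}$ are subgraphs of $\mathcal H^1_z$, which is a subgraph of the single-linkage graph at height $\tau\delta$. Hence $K_z$ and $K_{z'}$ lie in the same cluster. If $m_F(x,y)\ge\lambda$, a chain of such net points leads from within $\ell$ of $x$ to within $\ell$ of $y$. The resulting cluster has at least $c(\log n)^3$ points. By \eqref{eq:radius}, it intersects $\mathcal N(x)$ and $\mathcal N(y)$.

(b) Choose $\lambda<\lambda_2<\lambda_1$ and $\tau<\tau_1$ with $\lambda_1\tau_1^d<\lambda_c$. Suppose that a large cluster at height $\tau\delta$ has a vertex in $\{F\le\lambda_2\}$. It then has a connected subset of $\lceil(\log n)^2\rceil$ vertices within distance $o(\ell)$ of that vertex. This subset lies in a coordinate cube of side $\ell$, centered at a point of a fixed $(\ell/100)$-net of $\{F\le\lambda_2\}$. In each such cube, the graph on $\Pi^+$ is dominated by a homogeneous graph of rescaled intensity $\lambda_1\tau_1^d$. By (P1), the total probability is at most $Cn^2e^{-c(\log n)^2}$.

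So all large clusters lie in $\{F>\lambda_2\}$. If one of them intersects $\mathcal N(x)$ and $\mathcal N(y)$, we can join $x$ to $y$ through its vertices by geodesics of length $O(\eps)$. Along this path $F\ge\lambda_2-o(1)$, so $m_F(x,y)>\lambda$.
\end{proof}

\subsection{Limit theorem}

\begin{theorem}[Limit of the diffusion hierarchy]\label{thm:limit}
Let $f$ be any density and assume $\mathrm{SC}(s,\kappa)$. Almost surely,
\[
\sup_{x,y\in M}\left|\,n^{1/d}(t\eps^2)^{(d+2)/4}\,\hat m_t(x,y)-\Big(\frac{\lambda_c}{m_{F_{s,\kappa}}(x,y)}\Big)^{1/d}\right|\longrightarrow0.
\]
\end{theorem}

\begin{proof}
Put $G=G_{s,\kappa}$ and $\mathsf d=s_n^{(d+2)/4}\hat d_t$. Fix $T>(\lambda_c/\min F_{s,\kappa})^{1/d}$. By Theorem~\ref{thm:micro} and \eqref{eq:bilip},
\[
\mathsf d(i,j)\ge c\min(\rho_{ij},\sqrt{s_n})-o(\delta).
\]
Since $\sqrt{s_n}/\delta\to\infty$, either of the inequalities $\mathsf d(i,j)\le T\delta$ and $\dist_G(X_i,X_j)\le T\delta$ implies $\rho_{ij}\le C\delta$. For such pairs, Theorem~\ref{thm:micro}, \eqref{eq:taylor} and the uniform convergence $G_{s_n,\kappa_n}\to G$ give
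\[
\mathsf d(i,j)=\dist_G(X_i,X_j)+o(\delta).
\]
So at heights up to $T\delta$, each of the two threshold graphs is contained in the other after the height is raised by $o(\delta)$. Now apply Lemma~\ref{lem:perc}, and note that $s_n/(t\eps^2)\to1$.
\end{proof}

\begin{remark}[Reading the limit]
For fixed $x\ne y$, the word ``large'' can be dropped from the definition of $\hat m_t$, since a cluster that joins $\mathcal N(x)$ to $\mathcal N(y)$ at these heights has at least $cn^{1/d}$ points. Also, the limit satisfies the ultrametric inequality. The theorem therefore remains true if $\hat m_t$ is replaced by its minimax-path closure, which is the merge-height function of a tree. In this form it asserts convergence in the merge distortion of \cite{EBW15}.
\end{remark}

Together with Theorem~\ref{thm:meeting}(i), the limit theorem gives the guarantee sought in \cite{Has26}.

\begin{corollary}[Consistency for the density cluster tree]
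Assume $\mathrm{SC}(0,\kappa)$ with $\kappa>0$. For every density $f$, almost surely and uniformly on $M\times M$,
\[
\Gamma_\kappa^{-1}\Big(\frac{\lambda_c}{n\,(t\eps^2)^{d(d+2)/4}\,\hat m_t^{\,d}}\Big)\longrightarrow m_f.
\]
\end{corollary}

The calibration depends on $f$ only through the number $\bar b$. By Lemma~\ref{lem:one}, this number can be replaced by $\sum_iD_i/(n^2\eps^d)$. We finish the section with truncated embeddings.

\begin{corollary}[Truncation]\label{cor:trunc}
Assume $\mathrm{SC}(s,\kappa)$ with $s>0$, and compute $\hat d_t$ from the $m$ leading nonconstant eigenvectors of $P$. Let $0=\Lambda_0<\Lambda_1\le\cdots$ be the eigenvalues of $-L$. If $m$ is fixed, $\Lambda_m<\Lambda_{m+1}$, and the first $m$ nonconstant eigenfunctions embed $M$, then Theorem~\ref{thm:limit} holds with $\Phi_{s,\kappa}$ replaced by its projection onto their span. If $m\to\infty$, it holds unchanged.
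\end{corollary}

\begin{proof}
Let $m$ be fixed. By Step 2 of Lemma~\ref{lem:semi}, the self-adjoint operator $w^{1/2}R_nw^{-1/2}$ on $L^2(\nu)$ is within $o(1)$ of $R$. So the $j$th eigenvalue of $A_n$ tends to $s\Lambda_j$. By Step 1, the corresponding unit eigenvector $\psi$ of $P$ has $\|P\psi-\psi\|_\infty=O(\eps)$. Its eigenvalue for $P$ is therefore positive, and the lowest eigenvectors of $A_n$ are the leading ones of $P$.

Multiply $\chi_n$ and $\chi$ by a continuous cutoff that drops from $1$ to $0$ strictly inside $(s\Lambda_m,s\Lambda_{m+1})$. The proofs of Lemma~\ref{lem:semi} and Theorem~\ref{thm:micro} are unchanged. The embedding hypothesis supplies \eqref{eq:bilip}, so the proof of Theorem~\ref{thm:limit} applies.

The projections converge to $\Phi_{s,\kappa}$ in $C^1$, up to a constant vector. Hence arbitrarily large fixed values $m'$ are admissible, and their metrics tend to $G_{s,\kappa}$. If $m\to\infty$, the truncated distance eventually lies between the one for $m'$ and the full one. Let $m'\to\infty$.
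\end{proof}

\section{Geometry of the unweighted hierarchy}\label{sec:geometry}

Now let $\kappa=0$. This covers unweighted graphs, and also Gaussian weights with any fixed $\sigma$. Then $\nu=\vol_{g_f}$ and $L=\Delta_{g_f}/(2d+4)$. So the limit depends only on the Riemannian manifold $(M,g_f)$, on which the data are uniformly distributed. Any structure in the hierarchy has to come from the geometry of $g_f$.

\begin{theorem}[Curvature and non-identifiability]\label{thm:geometry}
Let $\kappa=0$.
\begin{enumerate}[label=(\roman*)]
\item As $s\to0$, in every $C^r$ norm,
\[
F_{s,0}=F_{0,0}\Big(1-\frac{(d-2)\,s}{12(d+2)}\,\Scal(g_f)+O(s^2)\Big).
\]
If $\Scal(g_f)$ is a Morse function with distinct critical values, then for all small $s>0$ the limit of the diffusion hierarchy is isomorphic to the cluster tree of $-\Scal(g_f)$.
\item Let $M$ be the round sphere and let $\eta>0$. There are densities $f$ and $f'$ with the following properties. The density $f$ has two modes of equal height, which merge below level $\eta\max f$. The density $f'$ is unimodal. A diffeomorphism of $M$ carries $\mu_f$ to $\mu_{f'}$ and preserves the limiting diffusion distances and diffusion densities for all $s>0$.
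\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\mathsf p_T$ be the heat kernel of a closed Riemannian manifold with metric $g'$. By \cite[Theorem 5]{BBG94}, in the form stated in \cite[Theorem 4]{WZ15}, we have in every $C^r$ norm
\[
2(4\pi)^{d/2}T^{(d+2)/2}\,\nabla_x\nabla_y\mathsf p_T|_{y=x}=g'+\frac T3\Big(\frac12\Scal(g')\,g'-\mathrm{Ric}(g')\Big)+O(T^2).
\]
For $g'=g_f$ and $T=s/(d+2)$, the left side is a constant multiple of $G_{s,0}$. Its volume element relative to $g_f$ is $1+\frac{d-2}{12}T\,\Scal(g_f)+O(T^2)$. This gives the expansion.

Thus $(F_{s,0}-F_{0,0})/s$ converges smoothly to a positive multiple of $-\Scal(g_f)$. A Morse function with distinct critical values is stable: every nearby function is obtained from it by a diffeomorphism of $M$ and an increasing diffeomorphism of $\R$ \cite[Chapter III]{GG73}. These maps induce an isomorphism of cluster trees.

(ii) Let $\Psi$ be a conformal diffeomorphism, and let $f'$ be the density of $\Psi_*\mu_f$. The metrics $\Psi^*g_{f'}$ and $g_f$ are conformal and have the same volume measure, so they are equal. Hence $\Psi$ preserves the heat kernels, and with them the diffusion distances and diffusion densities.

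Write the height coordinate of the sphere as $x_0=\tanh z$. The round metric is $(dz^2+d\omega^2)/\cosh^2z$, with $\omega\in S^{d-1}$, and translations in $z$ extend to conformal diffeomorphisms of the sphere. For $z_0>0$ take $f\propto(1-x_0^2\tanh^2z_0)^{-d}$. Its modes are the two poles. They merge at level $(\cosh z_0)^{-2d}\max f$, which is below $\eta\max f$ for large $z_0$. A direct computation gives
\[
\frac{f^{1/d}}{\cosh z}\ \propto\ \frac1{\cosh(z+z_0)}+\frac1{\cosh(z-z_0)}.
\]
For the translation $\Psi(z,\omega)=(z+z_0,\omega)$ we obtain $(f')^{1/d}\propto1+\cosh z/\cosh(z-2z_0)$. This is strictly increasing in $z$, so $f'$ is unimodal.
\end{proof}

Part (i) can reverse the density hierarchy. On a flat torus, put $u=f^{(d-2)/(2d)}$. Then
\[
\Scal(g_f)=-\frac{4(d-1)}{d-2}\,u^{-(d+2)/(d-2)}\,\Delta u.
\]
This is positive at nondegenerate maxima of $f$ and negative at nondegenerate minima. So for small $s>0$, large clusters form at the minima of a Morse density before they form at its modes. If $u\propto1+\alpha\phi$, with $\phi$ a nonconstant Laplace eigenfunction and $\alpha$ small, then $\Scal(g_f)$ is a strictly increasing function of $f$. The tree of $-\Scal(g_f)$ is then exactly the tree of $-f$.

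Part (ii) shows that combining several diffusion times does not help. No rule that uses only the limiting diffusion distances and the sampling measure can decide whether $T_f$ branches, however deep the valley. This is a statement about the limit, and a finite $k$-NN graph can carry further information about $f$ \cite{LA13}.

\section{Discussion}\label{sec:discussion}

The diffusion hierarchy estimates the cluster tree of the data in diffusion coordinates. To obtain $T_f$ for all densities, the walk should be short on the scale of the manifold, and the weights should vary across a $k$-NN neighborhood. The first requirement keeps the diffusion density local. The second restores the dependence on $f$ that the $k$-NN radii remove.

Several cases are not covered. In dimension two, the fluctuations of the $k$-NN radii are as large as the sample spacing, so Lemma~\ref{lem:one} would need a finer version. We have not treated boundaries, densities that vanish, or the regimes $s=\infty$ and $\kappa=\infty$, and we have not optimized the powers of $\log n$. Finally, Theorem~\ref{thm:limit} comes without a rate. Obtaining one by this method would require quantitative estimates for continuum percolation near $\lambda_c$.

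\begin{thebibliography}{GGHS20}\small

\bibitem[AL12]{AL12} M.~Alamgir and U.~von Luxburg. Shortest path distance in random $k$-nearest neighbor graphs. In \emph{ICML}, 2012.

\bibitem[AV23]{AV23} S.~Armstrong and R.~Venkatraman. Quantitative homogenization and large-scale regularity of Poisson point clouds. Preprint, 2023.

\bibitem[BBG94]{BBG94} P.~B\'erard, G.~Besson, and S.~Gallot. Embedding Riemannian manifolds by their heat kernel. \emph{Geom. Funct. Anal.}, 4, 1994.

\bibitem[BGV92]{BGV92} N.~Berline, E.~Getzler, and M.~Vergne. \emph{Heat Kernels and Dirac Operators}. Springer, 1992.

\bibitem[BS19]{BS19} T.~Berry and T.~Sauer. Consistent manifold representation for topological data analysis. \emph{Found. Data Sci.}, 1, 2019.

\bibitem[CDKL14]{CDKL14} K.~Chaudhuri, S.~Dasgupta, S.~Kpotufe, and U.~von Luxburg. Consistent procedures for cluster tree estimation and pruning. \emph{IEEE Trans. Inform. Theory}, 60, 2014.

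\bibitem[CGL22]{CGL22} J.~Calder, N.~Garc\'ia Trillos, and M.~Lewicka. Lipschitz regularity of graph Laplacians on random data clouds. \emph{SIAM J. Math. Anal.}, 54, 2022.

\bibitem[CGT22]{CGT22} J.~Calder and N.~Garc\'ia Trillos. Improved spectral convergence rates for graph Laplacians on $\eps$-graphs and $k$-NN graphs. \emph{Appl. Comput. Harmon. Anal.}, 60, 2022.

\bibitem[CL06]{CL06} R.~R. Coifman and S.~Lafon. Diffusion maps. \emph{Appl. Comput. Harmon. Anal.}, 21, 2006.

\bibitem[DGM26]{DGM26} K.~Dubin, C.~Gorski, and M.~Michelen. The geometry of the giant component of random geometric graphs. arXiv:2606.01627, 2026.

\bibitem[DWW21]{DWW21} D.~B. Dunson, H.-T. Wu, and N.~Wu. Spectral convergence of graph Laplacian and heat kernel reconstruction in $L^\infty$ from random samples. \emph{Appl. Comput. Harmon. Anal.}, 55, 2021.

\bibitem[EBW15]{EBW15} J.~Eldridge, M.~Belkin, and Y.~Wang. Beyond Hartigan consistency: merge distortion metric for hierarchical clustering. In \emph{COLT}, 2015.

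\bibitem[Fri64]{Fri64} A.~Friedman. \emph{Partial Differential Equations of Parabolic Type}. Prentice-Hall, 1964.

\bibitem[GG73]{GG73} M.~Golubitsky and V.~Guillemin. \emph{Stable Mappings and Their Singularities}. Springer, 1973.

\bibitem[GGHS20]{GGHS20} N.~Garc\'ia Trillos, M.~Gerlach, M.~Hein, and D.~Slep\v cev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace--Beltrami operator. \emph{Found. Comput. Math.}, 20, 2020.

\bibitem[Har81]{Har81} J.~A. Hartigan. Consistency of single linkage for high-density clusters. \emph{J. Amer. Statist. Assoc.}, 76, 1981.

\bibitem[Has26]{Has26} S.~Hashemian. Topological equivalence of spectral and density cluster hierarchies. arXiv:2610.31909, 2026.

\bibitem[Hof18]{Hof18} D.~P. Hofmeyr. Connecting spectral clustering to maximum margins and level sets. arXiv:1812.06397, 2018.

\bibitem[LA13]{LA13} U.~von Luxburg and M.~Alamgir. Density estimation from unweighted $k$-nearest neighbor graphs: a roadmap. In \emph{NIPS}, 2013.

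\bibitem[MM19]{MM19} M.~Maggioni and J.~M. Murphy. Learning by unsupervised nonlinear diffusion. \emph{J. Mach. Learn. Res.}, 20, 2019.

\bibitem[MP22]{MP22} J.~M. Murphy and S.~L. Polk. A multiscale environment for learning by diffusion. \emph{Appl. Comput. Harmon. Anal.}, 57, 2022.

\bibitem[Pen95]{Pen95} M.~D. Penrose. Single linkage clustering and continuum percolation. \emph{J. Multivariate Anal.}, 53, 1995.

\bibitem[Pen03]{Pen03} M.~D. Penrose. \emph{Random Geometric Graphs}. Oxford University Press, 2003.

\bibitem[THJ10]{THJ10} D.~Ting, L.~Huang, and M.~I. Jordan. An analysis of the convergence of graph Laplacians. In \emph{ICML}, 2010.

\bibitem[WZ15]{WZ15} X.~Wang and K.~Zhu. Isometric embeddings via heat kernel. \emph{J. Differential Geom.}, 99, 2015. Numbering as in arXiv:1305.5613.

\end{thebibliography}

\end{document}
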